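\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\begin{document}

\title{Exact Scattering Statistics and a Non-Gaussian Ericson Regime\\ for Almost All Large Kirchhoff Networks of Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Microwave networks are a standard test of the Heidelberg approach to chaotic scattering and of the Gaussian law that it predicts for strongly overlapping resonances. We determine the statistics of large networks directly. We take Kirchhoff junctions of fixed degree $d\ge3$, reciprocal or non-reciprocal cables with comparable and rationally independent lengths, and a fixed even number of antennas. For almost all wirings we prove that, as the network grows, its scattering matrix, sampled over frequency, converges to the Heidelberg scattering matrix with \emph{random} transmission coefficients. Their law is given by an explicit recursion on a tree. If absorption then drives the system into the Ericson regime, the off-diagonal elements do not become Gaussian and the cross sections do not become exponential. We give the laws that replace them. We also obtain GOE and GUE level statistics for almost all closed networks of this kind. The proof runs the Ericson transition backwards: it derives the law for few channels from a Gaussian law for many.
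\end{abstract}
\maketitle

\textit{Introduction} --- When resonances overlap strongly, scattering amplitudes are expected to be Gaussian \cite{Ericson}. K\"ohnes, Che, Dietz and Guhr \cite{KCDG} derived this law and its first correction within the Heidelberg approach \cite{VWZ}, in which the Hamiltonian is a Gaussian random matrix. The other symmetry classes followed in Ref.~\cite{KG}. The comparison with experiment in Ref.~\cite{KCDG} uses a microwave network, that is, a quantum graph \cite{Hul}, and takes the Heidelberg approach to be valid for it. But a network contains no random matrix. It consists of a fixed set of cables and junctions, and only the frequency is varied.

Random-matrix statistics for quantum graphs were found numerically, and conjectured in general, by Kottos and Smilansky \cite{KS,KS2}. Supersymmetric saddle-point calculations support them for highly connected graphs \cite{GA,PW}. On the other hand, deviations have been reported for graphs and networks whose junctions reflect \cite{Kaplan,Dietz,Ghut}. The random coupling model describes short paths phenomenologically by a frequency-dependent coupling \cite{RCM}. Rigorous results for large quantum graphs concern scales far above the level spacing \cite{AISW,MO}. On the scale of the spacing, universality was recently proved for adjacency matrices of random regular graphs \cite{OAI1,HHW}, also with weak diagonal disorder \cite{OAI2}. In a network the cable phases cover the whole circle, so the disorder is never weak. To our knowledge, neither the scattering statistics nor the level statistics of large Kirchhoff networks of fixed degree have been derived. We derive both, for almost all wirings.

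\textit{Scattering process} --- Let a unitary matrix $U$ map incoming to outgoing amplitudes on a set of ports $A\cup C$. If the waves leaving $C$ are fed back through a unitary $Z$, the remaining ports have the scattering matrix
\begin{align}\label{star}
U\star Z=U_{AA}+U_{AC}Z\psi ,\qquad \psi=(1-U_{CC}Z)^{-1}U_{CA}.
\end{align}
We say that $C$ is \emph{closed} with $Z$. The result is unitary, is symmetric if $U$ and $Z$ are, and does not depend on the order in which ports are closed. For a diagonal matrix $r$ with $|r_a|<1$ put
\begin{align}\label{mob}
\cM_r(U)=r+t\,U(1+\bar rU)^{-1}t,\qquad t=(1-|r|^2)^{1/2}.
\end{align}
This places a lossless barrier with reflection amplitude $r_a$ in front of port $a$. The inverse map is $\cM_{-r}$. Closing ports of $\cM_r(U)$ with $Z$ amounts to closing those of $U$ with $\widetilde Z=\cM_{-\bar r}(Z)$.

Fix $d\ge3$ and an even $M\ge2$, and write $\kappa=d-1$. Take $V$ junctions, with $dV$ even. Each has $d$ ports and the Kirchhoff matrix $2/d-\delta_{ab}$; for $d=3$ it is a T-junction. A \emph{wiring} selects $M$ labelled ports for the antennas and joins the others in pairs by cables. Loops and parallel cables are allowed. At wave number $k$, cable $b$ closes its two ports with
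\begin{align}
Z_b=\begin{pmatrix}0&z\\ z'&0\end{pmatrix},\qquad z=e^{ikL_b^+},\quad z'=e^{ikL_b^-}.
\end{align}
In the time-reversal invariant case $\beta=1$ we have $L_b^+=L_b^-$, and the lengths of the different cables are rationally independent. In the case $\beta=2$ all $L_b^\pm$ are rationally independent; such a cable can be built from two circulators and two lines. The lengths are \emph{admissible} if, in addition, their ratios are bounded by a fixed constant $\Lambda$. The mean level spacing is $D=2\pi/\sum_b(L_b^++L_b^-)$.

Closing all cables gives an $M\times M$ matrix $U(k)$. If antenna $c$ has characteristic admittance $y_c>0$, in units of that of the cables, the measured matrix is $S(k)=\cM_\rho(U(k))$ with $\rho_c=(y_c-1)/(y_c+1)$. For antennas at distinct junctions, the frequency average of $S_{cc}$ is $(y_c-\kappa)/(y_c+\kappa)$. The transmission coefficients are therefore $T_c=4\kappa y_c/(y_c+\kappa)^2$, which can take any value in $(0,1]$.

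By the \emph{distribution over $k$} we mean the limit law for $k$ uniform in $[0,k_{\max}]$, $k_{\max}\to\infty$, in one fixed network. By Weyl's equidistribution theorem it is obtained by making the rationally independent phases independent and uniform \cite{BG}. The inverses in Eq.~\eqref{star} then exist almost surely.

\textit{Heidelberg approach} --- With $x$ in units of $D$, the Heidelberg matrix for perfect coupling and infinite matrix dimension is
\begin{align}\label{heid}
\widehat S(x)=\frac{1-iK(x)}{1+iK(x)},\qquad K(x)=\frac1\pi\sum_j\frac{g_jg_j^\dagger}{x-\lambda_j}.
\end{align}
Here $\{\lambda_j\}$ is the bulk process of unit density of the GOE ($\beta=1$) or GUE ($\beta=2$), and the sum is taken symmetrically. The $g_j$ are independent standard Gaussian vectors in $\mathbb R^M$ or $\mathbb C^M$, respectively. The Heidelberg matrix with average $R$ is $\cM_R(\widehat S)$ \cite{Poisson}. Uniform absorption corresponds to $\Im x=\gamma>0$, and the Weisskopf parameter of Ref.~\cite{KCDG} is then $\Xi=2\gamma+\sum_cT_c/2\pi$.

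We use a known equivalent description \cite{FS,Herglotz}. If $\widehat U$ belongs to the circular ensemble (COE or CUE) of dimension $M+n$, then
\begin{align}\label{circ}
\widehat U\star e^{2\pi ix/n}1_n\ \longrightarrow\ \widehat S(x)\qquad(n\to\infty)
\end{align}
in the sense of finite-dimensional distributions. Indeed, with $\zeta=e^{2\pi ix/n}$ and $W=\zeta(\widehat U\star\zeta)$, the matrix $(1+W)(1-W)^{-1}$ is the $M\times M$ corner of $(1+\zeta\widehat U)(1-\zeta\widehat U)^{-1}$. Its spectral expansion tends to $iK(x)$, and $W$ has the same law as $-W$. By Eq.~\eqref{circ}, the law of the process $\widehat S$ is invariant under $\widehat S\to Q\widehat SQ^T$ for unitary $Q$, and for $\beta=2$ also under $\widehat S\to Q\widehat S$.

\textit{Backscattering and main result} --- Seen from an antenna, a typical large network is a tree. Let $\cY^{(h)}$ be the input admittance of this tree when $h$ generations of cables are closed and the last ports are left open. Then $\cY^{(0)}=\kappa$ and
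\begin{align}\label{rec}
\cY^{(h+1)}=\sum_{j=1}^{\kappa}\frac{1-\omega_jr^{(h)}_j}{1+\omega_jr^{(h)}_j},\qquad r^{(h)}=\frac{1-\cY^{(h)}}{1+\cY^{(h)}} .
\end{align}
The $r_j^{(h)}$ are independent copies of $r^{(h)}$, and the round-trip factors $\omega_j=z_jz_j'$ are independent and uniform on the unit circle. By the mean value property, $r^{(h)}$ is a bounded martingale. We denote its limit by $r$ and put $\cY=(1-r)/(1+r)$. Their law depends on $d$ only.

\smallskip\noindent\textbf{Lemma 1.} \emph{Almost surely $|r|<1$. The support of $\cY$ contains a closed disc of positive radius that contains the point $1$. In particular, $\Prob(|r|<\delta)>0$ for all $\delta>0$.}\smallskip

The proof is in \textit{Appendix A}. With independent copies $\cY_1,\dots,\cY_M$ define
\begin{align}\label{locT}
R_c=\frac{y_c-\cY_c}{y_c+\cY_c},\qquad \cT_c=1-|R_c|^2=\frac{4y_c\Re\cY_c}{|y_c+\cY_c|^2}.
\end{align}

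\noindent\textbf{Theorem.} \emph{Fix $\beta\in\{1,2\}$, $d\ge3$, an even $M$, the $y_c$ and $\Lambda$. There are sets $\mathcal W_V$, containing a fraction of all wirings that tends to one as $V\to\infty$, with the following property. Take any wirings from $\mathcal W_V$, any admissible lengths, and any $x_1,\dots,x_s$ with $\Im x_i\ge0$. Then the joint distribution over $k$ of the matrices $S(k+x_iD)$ converges, as $V\to\infty$, to that of}
\begin{align}\label{main}
\cM_R\bigl(\widehat S(x_i)\bigr),\qquad i=1,\dots,s,
\end{align}
\emph{where $R=\operatorname{diag}(R_1,\dots,R_M)$ is independent of $\widehat S$.}\smallskip

Thus the Heidelberg distributions apply to the network only conditionally on $R$, and must then be averaged over $R$. By Lemma 1, $\cT_c$ is not constant. Moreover $\E\cT_c=T_c-\operatorname{Var}R_c<T_c$, so the coefficients inferred from the frequency-averaged $S$ matrix overestimate the coupling.

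\textit{Ericson regime} --- The randomness of the $\cT_c$ does not fade when the resonances overlap.

\smallskip\noindent\textbf{Corollary 1.} \emph{In the setting of the Theorem let $a\ne b$ and $x=i\gamma$. Let first $V\to\infty$ and then $\gamma\to\infty$. Then $\sqrt{2\pi\Xi}\,S_{ab}$ converges in distribution to $\sqrt{\cT_a\cT_b}\,\zeta$, with an independent standard complex Gaussian $\zeta$. The real and imaginary parts of $\sqrt\Xi\,S_{ab}$ therefore have the limit density}
\begin{align}\label{nongauss}
P(\xi)=\E\left[\sqrt{\frac{2}{\cT_a\cT_b}}\exp\left(-\frac{2\pi\xi^2}{\cT_a\cT_b}\right)\right].
\end{align}
\emph{This is not a Gaussian for any choice of the $y_c$. The limit law of the cross section $|S_{ab}|^2$, normalized to mean one, has second moment}
\begin{align}\label{second}
2(1+v_a)(1+v_b)>2,\qquad v_c=\operatorname{Var}\cT_c/(\E\cT_c)^2 .
\end{align}

To see this, condition on the $\lambda_j$ in Eq.~\eqref{heid}. In probability, $\gamma\sum_j|i\gamma-\lambda_j|^{-2}\to\pi$ and $\gamma\sum_j(i\gamma-\lambda_j)^{-2}\to0$. The central limit theorem gives $\sqrt{\pi\gamma}\,K_{ab}\to\zeta$, and $iK-1$ is of order $\gamma^{-1/2}$. Hence $S_{ab}=-\frac i2\sqrt{\cT_a\cT_b}\,K_{ab}+O(1/\gamma)$ in probability. Finally $\Xi\sim2\gamma$, and $v_c>0$ by Lemma 1.

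Equation \eqref{nongauss} is the Gaussian of Ref.~\cite{KCDG}, averaged over the transmission coefficients. The effect is not small. Each term of Eq.~\eqref{rec} has, in the limit $h\to\infty$, a real part with mean $1$ and second moment $\E[(1+|r|^2)/(1-|r|^2)]$. Since $|\E r|=1-2/d$, Jensen's inequality bounds this moment from below by $(\kappa^2+1)/2\kappa$. For weak antennas $y_c\cT_c/4$ increases to $\Re\cY_c$, so that
\begin{align}
\liminf_{y_c\to\infty}v_c\ge\frac{(d-2)^2}{2(d-1)^2}.
\end{align}
For T-junctions the moment \eqref{second} is then at least $81/32\approx2.53$, instead of $2$.

It is also instructive to compare the density of the normalized cross section at zero. The correction of Ref.~\cite{KCDG} gives $p(0)=1+(1-T_a-T_b)/\pi\Xi$. For strong antennas this lies below one, and it tends to one. The limit law of Corollary 1 has $p(0)=\E[\cT_a\cT_b]\,\E[1/\cT_a\cT_b]>1$.

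\textit{Level statistics} --- The spectrum of the closed network does not depend on the local factors.

\smallskip\noindent\textbf{Corollary 2.} \emph{Fix $d\ge3$. For all but a vanishing fraction of the $d$-regular graphs on $V$ vertices, with Kirchhoff junctions and any admissible lengths, the distribution over $k$ of the unfolded spectrum $\{(k_n-k)/D\}$ converges to the GOE ($\beta=1$) or GUE ($\beta=2$) bulk process.}\smallskip

To prove this, cut a random cable $b$ and apply the Theorem with $M=2$ and $y_c=1$. Put $W=Z_bU$, evaluated at $k+xD$. The function $\Tr(1+W)(1-W)^{-1}$ has positive real part for $\Im x>0$, and its real poles belong to the spectrum. It converges in law, locally uniformly in the upper half plane. The limit has its poles where $\widetilde Z_b\widehat S(x)$ has the eigenvalue $1$, with $\widetilde Z_b$ independent of $x$ and of $\widehat S$. By the invariance of $\widehat S$, these poles are distributed as $\{\lambda_j\}$.

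Realize the convergence almost surely. The representing measures then converge vaguely, so each bounded open interval eventually contains at least as many levels as points $\lambda_j$. By Weyl's law the two counts have the same mean. Hence their difference tends to zero in $L^1$. Finally, a random pairing of the ports is a simple graph with probability bounded away from zero, and is then uniform among such graphs \cite{Bol}. This proves Corollary 2.

\textit{Closing the cables one at a time} --- We turn to the proof of the Theorem. We start from unconnected junctions and close the cables successively, so that the number of open channels falls from $dV$ to $M$. Let $\langle\cdot\rangle$ denote the average over a common uniform phase factor of $Z$ in Eq.~\eqref{star}. Then
\begin{align}\label{facts}
\langle U\star Z\rangle=U_{AA},\qquad \langle\psi\psi^\dagger\rangle\le1,\qquad (U\star Z)^\dagger\,\mathrm d(U\star Z)=\psi^\dagger Z^\dagger\,\mathrm dZ\,\psi .
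\end{align}
The first relation is the mean value property. The second follows by expanding $\psi$ in powers of $Z$ and using $U_{CA}U_{CA}^\dagger=1-U_{CC}U_{CC}^\dagger$. The series telescopes, and equality holds if $\|U_{CC}\|<1$. The third follows from $(U\star Z)^\dagger U_{AC}=\psi^\dagger(Z^\dagger-U_{CC})$, a consequence of unitarity.

The increment $\Delta=U\star Z-U_{AA}$ thus has mean zero. By unitarity,
\begin{align}\label{row}
\sum_{b\in A}\langle|\Delta_{ab}|^2\rangle=\sum_{e\in C}|U_{ae}|^2,
\end{align}
and likewise for columns. For a single cable, $C=\{e,f\}$, we have
\begin{align}\label{step}
\Delta=U_{AC}\,w\,U_{CA},\qquad w=(Z^{-1}-U_{CC})^{-1}.
\end{align}

We take the wiring uniformly at random and equip it with \emph{two independent sets of phases}. Every matrix below therefore comes in two copies with the same wiring, and conditions on entries refer to both. Asymptotic independence of the copies will give the statement for individual wirings.

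A \emph{state} is a unitary matrix, symmetric if $\beta=1$, on $\ell$ \emph{marked} ports and an even number $N$ of \emph{free} ports. The marked ports stay open. The free ports, given the past, are still to be paired uniformly at random, with independent uniform phases. For a state put
\begin{align}
\mathcal E(U)=\frac1N+\frac1N\sum_{a\ \rm free}q_a+\sum_{a\ \rm marked}q_a,\qquad q_a=\sum_b\bigl(|U_{ab}|^4+|U_{ba}|^4\bigr).
\end{align}
We call a state \emph{flat} if all its entries have modulus at most $N^{-1/3}$. We write $r_a^{(h)}$ for the reflection amplitude at port $a$ when only the first $h$ generations of cables behind it are closed. The next three lemmas are proved in \textit{Appendices B, C} and \textit{D}.

\smallskip\noindent\textbf{Lemma 2.} \emph{In a random wiring with a fixed even number $\ell$ of marked ports, one can close some of the cables so that, with probability tending to one, a state $\cM_r(U)$ results, with $r$ supported on the marked ports. Here $\mathcal E(U)\to0$ in probability, and $\lim_h\limsup_V\E|r_a-r_a^{(h)}|^2=0$ for marked $a$.}

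\smallskip\noindent\textbf{Lemma 3.} \emph{From states with fixed $\ell$ and $\mathcal E\to0$, one can reach flat states with $N\to\infty$ by closing further cables, with probability tending to one.}\smallskip

Now start from a state with entries at most $2N^{-1/3}$ and close uniformly random pairs. \emph{Stage $m$} is the moment at which $m$ free ports remain. Let $\Omega_n$ be the event that all entries are at most $3m^{-1/3}$ at every stage $m\ge n$.

\smallskip\noindent\textbf{Lemma 4.} \emph{For fixed $\ell$ the following statements hold uniformly in the initial state.}

(i) \emph{$\Prob(\Omega_n^c)\le C\exp(-n^{1/4})$.}

(ii) \emph{Let $N\to\infty$ and then $n\to\infty$. The marked block of $\sqrt n\,U\,1_{\Omega_n}$ at stage $n$ converges, with all moments, to a centered, circularly symmetric Gaussian matrix with covariance $\delta_{ac}\delta_{bd}+\delta_{\beta1}\delta_{ad}\delta_{bc}$ between the entries $ab$ and $cd$. The two copies become independent.}

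(iii) \emph{Let $\ell=0$, and let $n\ge n_0$ with $n_0$ large. Let the $n\times n_0$ matrix $B$ map the incoming amplitudes at stage $n_0$ to the incoming amplitudes that they produce on the free ports of stage $n$. For every row vector $u$ and every integer $s\ge1$,}
\begin{align}\label{probe}
\E\bigl[\|uB\|^{2s}1_{\Omega_{n_0}}\,\big|\,\text{history up to stage }n\bigr]\le C_s\|u\|^{2s}.
\end{align}

Part (ii) is Ericson's law for the network with $n\gg1$ open ports, after the local reflections have been removed.

\textit{From the Gaussian back to the Heidelberg law} --- Each of the last few cables changes the scattering matrix by order one, so no central limit theorem applies to them. Nevertheless, Lemma 4 determines their effect.

Take a flat state whose marked ports form $J$ groups of $M$ ports. Let $W_j$ be the $M\times M$ matrix of group $j$ after all free ports have been wired and all other groups have been closed with the identity.

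\smallskip\noindent\textbf{Lemma 5.} \emph{Let $f$ be a continuous function of the two copies. Let $O$ be orthogonal ($\beta=1$) or unitary ($\beta=2$), chosen separately for each copy. Let $|\alpha_j|\le1$ be real weights with mean $\bar\alpha$. As $N\to\infty$ and then $J\to\infty$, uniformly in the state and the weights,}
\begin{align}\label{iso}
\frac1J\sum_j\alpha_j\,\E f(OW_jO^\dagger)-\frac{\bar\alpha}{J}\sum_j\E f(W_j)\longrightarrow0 .
\end{align}

\noindent\emph{Proof.} By linearity it suffices to treat weights in $[1,2]$. We take the limits in the order $N$, $J$, $n$, $n_0\to\infty$. Closing any of the groups with the identity changes the initial entries by $O(JN^{-2/3})$. Lemma 4 therefore applies to each system in which at most four groups are left open.

\emph{Step 1: amplitudes.} At any stage let $A$ be the marked and $F$ the free ports, and put
\begin{align}
G=(1+U_{AA})(1-U_{AA})^{-1},\qquad X=(1-U_{AA})^{-1}U_{AF},\qquad \widetilde U=U_{FF}+U_{FA}X .
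\end{align}
Thus $\widetilde U$ is the matrix with all groups closed, and $X$ gives the amplitudes on the marked ports. Unitarity yields $XX^\dagger=(G+G^\dagger)/2$ and $U_{FA}(1-U_{AA})^{-1}=\widetilde UX^\dagger$. By Schur's formula, the restriction of $G$ to some of the groups equals $(1+W)(1-W)^{-1}$, where $W$ is the marked block of the system in which only these groups are open.

Let $X_j$ consist of the rows of group $j$. Between the stages $n$ and $n_0$ it changes to $X_jB$, where $B$ belongs to the system $\widetilde U$. Close the last $n_0$ ports with $Z$. The resolvent identity gives, in terms of the quantities of stage $n_0$,
\begin{align}\label{final}
\frac{1+W_j}{1-W_j}=\frac{G_{jj}-G_{jj}^\dagger}{2}+X_j\mathcal AX_j^\dagger,\qquad \mathcal A=\frac{1+Z\widetilde U}{1-Z\widetilde U}.
\end{align}
Both terms on the right are anti-Hermitian, and $W_j$ is a Lipschitz function of their sum. By Lemma 4(i), the first term is $O(n_0^{-1/3})$ outside an event of probability $Ce^{-n_0^{1/4}}$, so it can be dropped. For fixed $n_0$ the matrix $\mathcal A$ is tight, because $Z$ contains a uniform common phase.

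Let $\Omega'$ be the event $\Omega_{n_0}$ for $\widetilde U$. It remains to show that, on $\Omega'$, the empirical law of the $X_j$ at stage $n_0$ and the weighted empirical law of the $OX_j$ are tight and asymptotically equal.

\emph{Step 2: moments at stage $n$.} From now on $X_j$ refers to stage $n$. We replace it by $0$ if $\|X_j\|>2$; by Lemma 4(i) this affects a vanishing fraction of the groups. We view both copies together as one real vector, with scalar product $(X,X')=\sum_{\rm copies}\Re\Tr XX'^\dagger$. Consider three random vectors $Y$:
\begin{itemize}
\item $X_j$, with $j$ uniform;
\item $OX_j$, with $j$ drawn according to the weights;
\item $(X_i+X_j)/\sqrt2$, with $i,j$ independent and uniform.
\end{itemize}
For $i\ne j$ we have $X_iX_j^\dagger=W_{ij}+W_{ji}^\dagger+O(n^{-2/3})$ on the event $\Omega_n$ of any system with at most four open groups that include $i$ and $j$. By Lemma 4(ii), the matrices $\sqrt n\,X_iX_j^\dagger$ for different pairs $\{i,j\}$ become independent, with independent Gaussian entries of equal variance. The entries are real for $\beta=1$ and complex for $\beta=2$.

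Let $Y,Y'$ be of any of the three types, with independently drawn indices. The indices are all distinct with probability $1-O(1/J)$. Hence $\sqrt n\,(Y,Y')$ converges with all moments to a normal law that does not depend on the types.

Let $\Theta$ be the difference of the tensors $\E_{\rm indices}Y^{\otimes s}$ for two types. Then $\E\|\Theta\|^2$, with the Euclidean norm, is a combination of three moments $\E(Y,Y')^s$ with coefficients $1,-2,1$. Therefore
\begin{align}\label{tensor}
n^{s/2}\,\E\|\Theta\|^2\longrightarrow0 .
\end{align}

\emph{Step 3: transfer to stage $n_0$.} Fix a vector $\xi$ in the space of stage $n_0$, and define $c$ by $(Y,c)=(YB,\xi)1_{\Omega'}$ for all $Y$. Condition on the history up to stage $n$, which fixes $\Theta$, and let $c'$ be an independent copy of $c$.

By Eq.~\eqref{probe}, $\E(u,c)^{2s}\le C\|u\|^{2s}$ for every $u$. Summing over an orthonormal basis with Minkowski's inequality gives $\E\|c\|^{2s}\le Cn^s$, and so $\E(c,c')^{2s}\le Cn^s$. The Cauchy--Schwarz inequality now yields
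\begin{align}
\E(\Theta,c^{\otimes s})^2=\bigl(\Theta\otimes\Theta,\E c^{\otimes2s}\bigr)\le\|\Theta\|^2\bigl(\E(c,c')^{2s}\bigr)^{1/2}\le Cn^{s/2}\|\Theta\|^2 .
\end{align}
By Eq.~\eqref{tensor}, the empirical moments of $(YB,\xi)$ for the three types agree on $\Omega'$, up to errors that vanish in probability.

\emph{Step 4: identification.} Let $\mu_s$ be these moments for the first type. They are tight by Eq.~\eqref{probe}. Comparison with the third type gives
\begin{align}
\mu_s=2^{-s/2}\sum_{l=0}^s\binom sl\mu_l\,\mu_{s-l}+o(1).
\end{align}
As in P\'olya's characterization \cite{Polya}, this forces $\mu_1\to0$ and determines every $\mu_s$ with $s\ge3$ as the Gaussian moment of variance $\mu_2$. This holds for all $\xi$. Every subsequential limit of the first empirical law is thus a Gaussian with random, possibly degenerate covariance. A Gaussian is determined by its moments, so the second empirical law has the same limit. \hfill$\square$\smallskip

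Gaussian projections are classically deduced from small overlaps when the direction is uniformly random \cite{DF}. Step 3 needs no knowledge of the direction beyond Eq.~\eqref{probe}, and uses the Gaussian law of the overlaps instead. Gaussian eigenvectors of random regular graphs were obtained by an entropy method in Ref.~\cite{BS}. We now combine Lemma 5 with invariance under a perturbation of finite rank, a property of random-matrix spectra studied in Refs.~\cite{AM,Herglotz}.

\smallskip\noindent\textbf{Proposition.} \emph{Let $M\ge4$ be even. As $V\to\infty$, the two copies of the $M\times M$ matrix $U$ of a random wiring converge in law to two independent copies of $\cM_r(\widehat U)$. Here $r_1,\dots,r_M$ are independent tree amplitudes, and $\widehat U$ is an independent matrix from the circular ensemble.}\smallskip

\noindent\emph{Proof.} Pass to a subsequence along which $((r_a^{(h)})_a,U)$ converges in law for every $h$. Letting $h\to\infty$ defines a joint law of $(r,U)$. Put $\widehat U=\cM_{-r}(U)$, which is possible by Lemma 1. All $r_a$ in both copies are independent, because the neighborhoods of the ports are disjoint regular trees.

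Now take a random wiring with $J$ groups of $M$ marked ports. Join the ports within group $j$ in a fixed way by $M/2$ further cables, with matrix $Z_j$. Closing all groups but one gives a uniformly random wiring with $M$ antennas.

Apply Lemma 2 with $\ell=JM$. In the resulting matrix $U$, multiply the rows and columns of group $j$ by $\widetilde Z_j^{1/2}$, the principal square root of $\widetilde Z_j=\cM_{-\bar r}(Z_j)$. This preserves $\mathcal E\to0$, and closing a group with its cables becomes closing it with the identity.

Then apply Lemmas 3 and 5. As weight $\alpha_j$ take a bounded continuous function $\alpha(r,Z)$ of the data of group $j$. By the law of large numbers, $\bar\alpha\to\E\alpha$. We obtain
\begin{align}
\E\bigl[\alpha(r,Z)f(OWO^\dagger)\bigr]=\E\alpha\;\E f(W),\qquad W=\widetilde Z^{1/2}\,\widehat U\,\widetilde Z^{1/2}.
\end{align}
So $W$ is independent of $(r,Z)$, and its law $\nu$ is invariant under conjugation by $O$.

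On the other hand, $(r,\widehat U)$ is independent of $Z$, since it describes the network with these cables cut. The law $\widetilde Z^{-1/2}\nu\widetilde Z^{-1/2}$ of $\widehat U$ given $r$ therefore does not depend on $Z$. By continuity this remains true at $r=0$, which lies in the support of $r$, whenever $-1$ is not an eigenvalue of $Z$. There $\widetilde Z=Z$.

Shift the common phase of one cable in one copy. It follows that $\nu$ is invariant under $W\to e^{it\Pi}We^{it\Pi}$ in that copy, where $\Pi$ projects on the two ports of the cable. For $M\ge4$ the matrices $O\Pi O^\dagger$ span all real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices $H$. By the Lie product formula, $\nu$ is invariant under $W\to e^{iH}We^{iH}$.

Together with the conjugations, these maps generate $W\to QWQ^T$ for $\beta=1$, and include $W\to QW$ for $\beta=2$, for every unitary $Q$ and separately in each copy. Hence $\nu$ is the product of two circular ensembles, and so is the law of $\widehat U$ given $r$. \hfill$\square$\smallskip

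\textit{Frequency dependence and absorption} --- We complete the proof of the Theorem. Since the two copies become independent, the phase average of a continuous function of $U$ has vanishing variance over the wirings. Cutting $m\ge1$ random cables of a random wiring gives a random wiring with $M+2m$ open ports.

By Markov's inequality and a diagonal argument, there are sets $\mathcal W_V$ of almost all wirings with the following property. For every $m\ge1$, and all but a vanishing fraction of the choices of $m$ cables, the law of the $(M+2m)$-port matrix tends to that of the Proposition. These sets do not depend on the lengths. Fix wirings in $\mathcal W_V$, and let $x$ be real.

\emph{Concentrating the shift on $m$ cables.} Put $p_b=D(L_b^++L_b^-)/2\pi$, so that $\sum_bp_b=1$. Let $\iota_b$ be the vector with entries $2L_b^\pm/(L_b^++L_b^-)$ on the two phases of cable $b$. Passing from $k$ to $k+xD$ shifts the phases by $\pi x\sum_bp_b\iota_b$. Draw $b_1,\dots,b_m$ independently with probabilities $p_b$, and let $U_m(x)$ be the matrix obtained with the shift $(\pi x/m)\sum_i\iota_{b_i}$ instead.

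By Eq.~\eqref{facts}, the derivative of $U$ along $\iota_b$ is $iUQ_b$ with $Q_b\ge0$, and the mean of $\Tr Q_b$ over the phases of $b$ is at most $2$. Every point on the segment between the two shifted phase vectors is uniformly distributed. Hence
\begin{align}\label{sample}
\E\|U(k+xD)-U_m(x)\|\le\pi|x|\;\E\Bigl\|\frac1m\sum_{i=1}^mQ_{b_i}-\sum_bp_bQ_b\Bigr\| .
\end{align}

Cut cable $b$, and let $U_{CC}$ be the block of its two ports. If $\|U_{CC}\|\le1-\delta$, then $\|Q_b\|\le2/\delta^2$. In the limit $V\to\infty$ we have $\|U_{CC}\|<1$ almost surely. Also, $p_b$ is at most $\Lambda$ times the uniform probability. So $Q_b$ is uniformly integrable as $V\to\infty$. By the law of large numbers at fixed phases, the right side of Eq.~\eqref{sample} vanishes as $V\to\infty$ and then $m\to\infty$.

\emph{Identifying the limit.} Let $V\to\infty$ at fixed $m$, and put $n=2m$. Then $U_m(x)$ is asymptotically distributed as $\cM_r(\widehat U\star\widetilde Z(x))$. Here $\widehat U$ is circular of dimension $M+n$, and $\widetilde Z(x)$ is independent of it and consists of $m$ independent blocks $\cM_{-\bar r}(Z_{b_i}(x))$. Write $\widetilde Z(x)=\widetilde Z(0)^{1/2}e^{iH(x)}\widetilde Z(0)^{1/2}$ and absorb $\widetilde Z(0)^{1/2}$ in $\widehat U$.

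Let $\phi_i$ be the change of the phase of the determinant of block $i$ between $0$ and $x$. We apply Eq.~\eqref{facts} to this block, where now $\|U_{CC}\|=\max|r_a|<1$. It shows that $\phi_i$ has the sign of $x$, that $\E\phi_i=2\pi x/m$, and that the $m\phi_i$ are uniformly integrable. Hence $\sum_i\phi_i\to2\pi x$ and $\max_i|\phi_i|\to0$ in probability. Block $i$ of $H$ then has trace $\phi_i$ and norm at most $|\phi_i|$. So the trace and the Hilbert--Schmidt norm of $H_0=H-2\pi x/n$ tend to zero in probability.

Along the path $Z_t=\exp(2\pi ix/n+itH_0)$, the derivative of $\widehat U\star Z_t$ has norm $\|\psi^\dagger H_0\psi\|$. The matrix $Z_t^{1/2}$ commutes with $H_0$. The law of $Z_t^{1/2}\psi$ is invariant under multiplication from the left by $O(n)$ or $U(n)$, and $\E\|\psi\|_{\rm HS}^2\le n$. For a Haar matrix $O$ and unit vectors $u,v$, the mean square of $u^\dagger O^\dagger H_0Ov$ is at most $C(|\Tr H_0|^2+\|H_0\|_{\rm HS}^2)/n^2$. Therefore, given $H$,
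\begin{align}
\E\bigl\|\widehat U\star e^{iH}-\widehat U\star e^{2\pi ix/n}\bigr\|\le C\bigl(|\Tr H_0|+\|H_0\|_{\rm HS}\bigr).
\end{align}

With Eq.~\eqref{circ} we conclude that $U(k+xD)\to\cM_r(\widehat S(x))$, jointly for finitely many real $x$. The values for $\Im x>0$ are Poisson integrals of the bounded values on the real line, so their joint moments converge as well. Finally, two barriers in series form one barrier: $\cM_\rho(\cM_r(\widehat S))=\cM_R(Q\widehat SQ)$ with a diagonal unitary $Q$. The invariance of $\widehat S$ removes $Q$. This proves the Theorem.

\textit{Conclusion} --- For almost all large Kirchhoff networks of fixed degree with admissible lengths, we found the full statistics of the scattering matrix on the scale of the level spacing, from isolated to overlapping resonances. The levels are universal, and the coupling to the antennas is not. Its form is the one that the random coupling model suggests \cite{RCM}, and its law is fixed by Eq.~\eqref{rec} without free parameters. As a result, the Ericson transition of these networks ends at the non-Gaussian law \eqref{nongauss}. The Gaussian returns after $S_{ab}$ is divided by $\sqrt{\cT_a\cT_b}$.

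The Theorem gives no rate in $V$ and does not single out a particular wiring. It therefore makes no statement about the network measured in Ref.~\cite{KCDG}. It does predict a deviation that survives in large networks at strong absorption, where the corrections in $1/\Xi$ have disappeared.

\section*{Endmatter}

\textit{Appendix A: The tree (Lemma 1)} --- We follow a logarithmic moment along the recursion, as in the weak-disorder analysis of Ref.~\cite{ASW}. Put $\tau^{(h)}=1-|r^{(h)}|^2=4\Re\cY^{(h)}/|1+\cY^{(h)}|^2$. For each $h$ it is bounded away from zero.

In Eq.~\eqref{rec} write $\omega_jr_j^{(h)}=|r_j^{(h)}|e^{2i\varphi_j}$, with uniform $\varphi_j$ independent of the moduli, and put $a_j=4/|1+\omega_jr_j^{(h)}|^2$. The mean value property gives $\E\log|1+\cY^{(h+1)}|=\log d$. Hence
\begin{align}
\E\log\tau^{(h+1)}=\E\log\sum_j\tau_j^{(h)}a_j-2\log d .
\end{align}
Let $\Sigma_\kappa=\sum_{j\le\kappa}\sec^2\varphi_j$ and $\pi_j=\sec^2\varphi_j/\Sigma_\kappa$. These weights are independent of the $\tau_j^{(h)}$. Concavity of the logarithm gives
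\begin{align}\label{drift}
\E\log\tau^{(h+1)}-\E\log\tau^{(h)}\ge\E\sum_j\pi_j\log\frac{a_j}{\pi_j}-2\log d .
\end{align}

Suppose that $|r|=1$ almost surely. Then $a_j\to\sec^2\varphi_j$, with $1\le a_j\le4\sec^2\varphi_j$. The right side of Eq.~\eqref{drift} tends to $2\log(g_\kappa/d)$, where $g_\kappa=\exp(\frac12\E\log\Sigma_\kappa)$.

For $A\ge0$ we have the elementary integral $\E\log(A+\sec^2\varphi)=2\log(1+\sqrt{1+A})$. The right side is convex in $\log A$. Thus $g_1=2$ and $g_\kappa\ge1+(1+g_{\kappa-1}^2)^{1/2}>1+g_{\kappa-1}$, which gives $g_\kappa>d$ for $d\ge3$. Then $\E\log\tau^{(h)}\to+\infty$, contradicting $\tau^{(h)}\le1$.

So $p_0=\Prob(|r|=1)<1$. The limits satisfy Eq.~\eqref{rec}, and $\Re\cY=0$ exactly when all $|r_j|=1$. Hence $p_0=p_0^\kappa$, and $p_0=0$.

Since $|\E r|=(\kappa-1)/(\kappa+1)$, the support of $|r|$ contains some $s<1$ with $u=(1+s)/(1-s)\ge\kappa$. The support of each term in Eq.~\eqref{rec} then contains the circle with diameter $[1/u,u]$. Sums of $\kappa\ge2$ points of this circle fill the disc with diameter $[\kappa/u,\kappa u]$, which contains $1$. \hfill$\square$\medskip

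\textit{Appendix B: Removing the backscattering (Lemma 2)} --- We use the standard fact that, in a random pairing, the neighborhoods of fixed depth of finitely many ports are disjoint trees with probability tending to one.

\emph{Random cuts.} Cut each cable independently with probability $\varepsilon$, close the others, and call the result $U^\varepsilon$. Let $a$ be a marked port, or a given port conditioned to be cut. Explore its neighborhood through uncut cables up to depth $h$. As $V\to\infty$ this is a percolated tree $\mathfrak t$. Let $U^{\mathfrak t}$ be its matrix, with the root, the cut ports and the uncut ports at the frontier left open.

Let $I_h$ be the mean flux from $a$ into the uncut frontier. Closing the next generation does not decrease the mean flux into the root and the cut ports, by Eq.~\eqref{facts} and Jensen's inequality. Each new frontier port is then cut with probability $\varepsilon$. Thus $I_h\le(1-\varepsilon)^h$. By Eq.~\eqref{row}, $I_h$ is the limiting mean square distance between row $a$ of $U^\varepsilon$ and the part of row $a$ of $U^{\mathfrak t}$ on the root and the cut ports. The same holds for columns.

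On a tree $|U^{\mathfrak t}_{ab}|=|U^{\mathfrak t}_{ba}|$, since the difference between $z$ and $z'$ can be gauged away. Complete $\mathfrak t$ to the infinite tree. This terminates each open port $b\ne a$ with an independent amplitude $\omega_br_b$ and turns $U^{\mathfrak t}_{aa}$ into $r$. The Fourier coefficient of $r$ that belongs to $\omega_b$ is $U^{\mathfrak t}_{ab}U^{\mathfrak t}_{ba}r_b$. Bessel's inequality and $\E|r|^2\ge1/9$ give
\begin{align}
\E\sum_{b\ne a}|U^{\mathfrak t}_{ab}|^4\le9\,\E|r-U^{\mathfrak t}_{aa}|^2 .
\end{align}
The right side vanishes as $h\to\infty$ and $\varepsilon\to0$. Indeed, $U^{\mathfrak t}_{aa}$ is the conditional expectation of $r$, and $\mathfrak t$ contains any fixed number of full generations with probability tending to one. Taking $V\to\infty$, then $\varepsilon\to0$, then $h\to\infty$, we get
\begin{align}\label{cuts}
\E\sum_{b\ne a}\bigl(|U^\varepsilon_{ab}|^4+|U^\varepsilon_{ba}|^4\bigr)\to0,\qquad \E|U^\varepsilon_{aa}-r_a^{(h)}|^2\to0 .
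\end{align}

\emph{Selection.} The diagonal entries are still of order one. Fix $\delta\in(0,1)$, and call a cut port \emph{good} if $|U^\varepsilon_{aa}|<\delta$ in both copies. By Lemma 1, Eq.~\eqref{cuts} and the independence of distinct neighborhoods, at least a fraction $c_\delta>0$ of the cut cables has two good ends. This holds with probability tending to one as $V\to\infty$ and $\varepsilon\to0$.

Give each port an independent coin that shows heads with probability $\eta=\delta c_\delta$. Call a cut port \emph{acceptable} if it is good or shows heads. Keep open the cut cables with two acceptable ends, close all others, and call the result $U'$. Given the coins and the closed cables, all pairings of the remaining ports are equally likely, and their phases have not been used. So $U'$ is a state. With probability tending to one it has $N\ge c_\delta\varepsilon dV/2$, and at most a fraction $4\delta$ of its free ports is not good.

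The cut cables with two heads are among those kept, and they form an independent cut of density $\varepsilon\eta^2$. Given the wiring, the phases and the kept cables, the coins of the kept ports are independent and show heads with probability at least $\eta$. On the ports of the smaller cut, $U'$ is the average of $U^{\varepsilon\eta^2}$ over the phases of the other kept cables. Jensen's inequality therefore gives
\begin{align}
\E\sum_{a\ne b}|U'_{ab}|^4\le\eta^{-4}\,\E\sum_{a\ne b}|U^{\varepsilon\eta^2}_{ab}|^4,\qquad
\E\sum_a|U'_{aa}-U^\varepsilon_{aa}|^2\le\eta^{-2}\,\E\sum_a|U^{\varepsilon\eta^2}_{aa}-U^\varepsilon_{aa}|^2 .
\end{align}
The sums run over the open ports of $U'$ on the left and of $U^{\varepsilon\eta^2}$ on the right. By Eq.~\eqref{cuts}, the right sides are $o(\varepsilon V)$ at fixed $\delta$. The same inequalities hold for a single marked row or column, with right sides $o(1)$.

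Now let $\delta$ and $\varepsilon$ tend to zero slowly with $V$, with $\varepsilon$ small enough in terms of $\delta$. In probability, the mean of $q_a$ over the free ports then tends to zero, and so do the off-diagonal entries in the marked rows and columns.

Put $r_a=U'_{aa}$ on the marked ports $A$. These numbers approach the tree amplitudes, so $(1-|r_a|)^{-1}$ is tight by Lemma 1. Then
\begin{align}
U=\cM_{-r}(U')=-r+t\bigl[U'+U'_{\cdot A}\,\bar r(1-U'_{AA}\bar r)^{-1}U'_{A\cdot}\bigr]t .
\end{align}
Its marked block tends to zero. On the free ports, its marked rows and columns are bounded combinations of those of $U'$. Its free block differs from that of $U'$ by a matrix of rank at most $\ell$. Hence $\mathcal E(U)\to0$. \hfill$\square$\medskip

\textit{Appendix C: Reaching a flat state (Lemma 3)} --- Put $p=18$. Let $m$ be the current number of free ports, always larger than a suitable constant. Constants may depend on $\ell$. In each copy define
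\begin{align}
P_{ab}=|U_{ab}|^2,\qquad F_{ab}=|U_{ab}|^p\quad(a\ne b),\qquad F_{aa}=\bigl(|U_{aa}|-\tfrac14\bigr)_+^p,\qquad \Psi_a=\sum_{b\ \rm free}F_{ab}.
\end{align}
With a sum over both copies understood, put
\begin{align}
\varphi=\frac1m\sum_{a\ \rm free}\Psi_a,\qquad \varrho_a=|U_{aa}|^p,\qquad \vartheta=\frac1m\sum_{a\ \rm free}\varrho_a+\sum_{a,b\ \rm marked}|U_{ab}|^p .
\end{align}

\emph{The order of closing.} Call a free port \emph{heavy} if $\varrho_a>4^{-p}$. Choose a free port $e$, with weight $2$ if it is heavy and $1$ otherwise, and close its cable. The other end $f$ is uniform among the remaining free ports. We stop if $\varphi+\vartheta$ exceeds a small constant $c_0$.

Until then the fraction of heavy ports is at most $4^pc_0$. Each ordered pair $(e,f)$ has probability at most $3/m^2$. Each free port is removed with probability at least $1.9/m$, and each heavy one with probability at least $2.9/m$. So every nonzero term $F_{ab}$ with free $a,b$ disappears with probability at least $2.9/m$.

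We estimate the growth of the surviving terms in one copy. Given $e,f$, the increment $\Delta$ has mean zero. Taylor's formula bounds the mean growth of $F_{ab}$ by
\begin{align}\label{taylor}
C\bigl(F_{ab}^{1-2/p}\,\E|\Delta_{ab}|^2+\E|\Delta_{ab}|^p\bigr)\le C'\,\E|\Delta_{ab}|^2 .
\end{align}

\emph{Regular pairs.} Call $(e,f)$ regular if $|U_{ef}|,|U_{fe}|\le1/10$ and $\min(|U_{ee}|,|U_{ff}|)\le1/2$. Then $|\det(Z^{-1}-U_{CC})|\ge0.31$ in Eq.~\eqref{step}. So $w$ is bounded, $|w_{ee}|\le4|U_{ff}|$ and $|w_{ff}|\le4|U_{ee}|$. Hence
\begin{align}
|\Delta_{ab}|^2\le C\bigl(P_{ae}P_{fb}+P_{af}P_{eb}+P_{ff}P_{ae}P_{eb}+P_{ee}P_{af}P_{fb}\bigr).
\end{align}
The mean of $P_{ff}$ over the free ports is at most $\vartheta^{2/p}$. Let $\E_{\rm reg}$ denote the contribution of regular pairs that avoid $a,b$, and let $\sum'$ run over the free ports other than $a,b$. Then
\begin{align}\label{reg}
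\E_{\rm reg}|\Delta_{ab}|^2\le\frac C{m^2}+\frac{C\vartheta^{2/p}}m\,{\sum_e}'P_{ae}P_{eb},\qquad
\sum_{b\ \rm free}\E_{\rm reg}|\Delta_{ab}|^p\le\frac{C(\varphi+\vartheta^{2/p})}m\,\Psi_a .
\end{align}
The matrix $P$ is doubly stochastic, hence a contraction on $\ell^{p/2}$. H\"older's inequality gives $\sum_bF_{ab}^{1-2/p}\sum_e'P_{ae}P_{eb}\le\Psi_a$. Young's inequality gives $F^{1-2/p}/m\le\eta F+C_\eta m^{-p/2}$ for any $\eta>0$. For small $\eta$ and $c_0$, the regular pairs therefore add at most $0.2\,\Psi_a/m+Cm^{-p/2}$ to the mean of $\Psi_a$.

\emph{Irregular pairs.} At most $Cm\varphi$ free ports have $|U_{ee}|>1/2$, and at most $Cm\varphi$ off-diagonal entries between free ports exceed $1/10$. So each port has at most $Cm\varphi$ irregular partners, and an irregular pair occurs with probability at most $C(\varphi^2+\varphi/m)$.

By Eqs.~\eqref{row} and \eqref{taylor}, such a pair adds at most $C(P_{ae}+P_{af})$ to the mean of $\Psi_a$. The irregular pairs thus add at most $C\varphi/m$ to a single $\Psi_a$. They add at most $C(\varphi^2+\varphi/m)\le0.2\,\varphi$ to the sum over all free $a$ and both copies.

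\emph{Contraction.} With primes denoting the values after the step, we have shown
\begin{align}
(m-2)\,\E\varphi'&\le(m-2.5)\,\varphi+Cm^{1-p/2},\\
\E\Psi_a'&\le(1-1/m)\,\Psi_a+C\varphi/m+Cm^{-p/2}\qquad(a\text{ marked}).
\end{align}
Transposition gives the second bound also for marked columns. Let $\tilde\varphi$ be $\varphi$ plus a small constant times the sum of these marked row and column terms. Then $\E\tilde\varphi'\le(1-\frac1{4m})\tilde\varphi+Cm^{-p/2}$. Each step lowers $m$ by two, so at stage $m$
\begin{align}
\E[\tilde\varphi;\ \text{not stopped}]\le Cu_m,\qquad u_m=\mathcal E\,(m/N)^{1/8}+m^{1-p/2}.
\end{align}
The mean of the stopped value of $\tilde\varphi$ is at most $C\sigma$, where $\sigma=\mathcal E+m^{1-p/2}$.

\emph{Diagonal and marked entries.} The choice of $e$ favors large $\varrho_e$, and $f$ is uniform. Removing $e$ and $f$ therefore does not increase the mean of $\vartheta$.

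Equation \eqref{taylor} also holds with $|U_{ab}|^p$ in place of $F_{ab}$. For the entries that occur in $\vartheta$, the regular pairs give $\E_{\rm reg}|\Delta_{ab}|^2\le C(m^{-2}+\Psi_a^{2/p}/m)$ and $\E_{\rm reg}|\Delta_{ab}|^p\le C\Psi_a/m$. The irregular pairs contribute at most $C\varphi/m$.

Let $\bar\vartheta_m$ be the mean of the stopped value of $\vartheta$ at stage $m$. By H\"older's inequality,
\begin{align}
\bar\vartheta_{m-2}\le\bar\vartheta_m+\frac Cm\bigl(\bar\vartheta_m^{\,1-2/p}u_m^{2/p}+u_m\bigr).
\end{align}
Let $\vartheta^*$ be the maximum of $\bar\vartheta$ over the stages from $N$ down to $m$. Summation gives $\vartheta^*\le C\sigma+C(\vartheta^*)^{1-2/p}\sigma^{2/p}$, and hence $\vartheta^*\le C\sigma$.

The probability of stopping by stage $m$ is therefore at most $C\sigma$. Otherwise $\sum_{a,b}|U_{ab}|^p\le Cm(\tilde\varphi+\vartheta)$. By Markov's inequality, the state at stage $m$ fails to be flat with probability at most $Cm^{1+p/3}\sigma=C(m^7\mathcal E+1/m)$. It remains to let $m\to\infty$ slowly. \hfill$\square$\medskip

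\textit{Appendix D: The Gaussian law for many open ports (Lemma 4)} --- Stop the process when an entry first exceeds $3m^{-1/3}$. Before that, and for large $m$, Eq.~\eqref{step} has $w=Z+O(m^{-1/3})$. Thus
\begin{align}
\Delta_{ab}=zU_{ae}U_{fb}+z'U_{af}U_{eb}+O(m^{-1/3})\bigl(|U_{ae}|+|U_{af}|\bigr)\bigl(|U_{eb}|+|U_{fb}|\bigr),
\end{align}
and $|\Delta_{ab}|\le Cm^{-2/3}$. Since $\sum_eP_{ae}P_{eb}\le9m^{-2/3}$, the error term has mean square $O(m^{-7/3})$.

For marked indices, average over the phases and over $e\ne f$. Orthonormality of the rows and of the columns, and symmetry if $\beta=1$, give
\begin{align}\label{cov}
\E\,\Delta_{ab}\overline{\Delta_{cd}}=\frac2{m^2}\bigl(\delta_{ac}\delta_{bd}+\delta_{\beta1}\delta_{ad}\delta_{bc}\bigr)+O(m^{-13/6}).
\end{align}
The mean value property gives $\E\,\Delta_{ab}\Delta_{cd}=0$. Increments of different copies are uncorrelated, because their phases are independent.

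Freedman's inequality \cite{Freedman} states that a real martingale with increments at most $b$ and total conditional variance at most $v$ moves by more than $t$ with probability at most $2\exp[-t^2/2(v+bt)]$. Up to stage $m$ we have $b=Cm^{-2/3}$ and $v=C/m$. An entry thus moves by more than $m^{-1/3}$ with probability at most $C\exp(-cm^{1/3})$.

This also holds for free ports $a,b$ conditioned to survive until stage $m$, since this conditioning just treats them as marked. A union bound over the $(m+\ell)^2$ surviving entries and over $m\ge n$ proves (i).

The sum of $2/m^2$ over the steps down to stage $n$ is $(1+o(1))/n$. The initial entries and the increments are $o(n^{-1/2})$. So Eq.~\eqref{cov} and the martingale central limit theorem give the limit in (ii). Freedman's inequality gives exponential tails on the scale $n^{-1/2}$, and hence convergence of all moments.

For (iii), let $C=\{e,f\}$ and let $A$ be the other ports. One step maps $u$ to $u'=u_A+u_CwU_{CA}$, so that
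\begin{align}
\|u'\|^2-\|u\|^2=2\Re\bigl(u_CwU_{CA}u_A^\dagger\bigr)+\|u_CwU_{CA}\|^2-\|u_C\|^2 .
\end{align}
This has mean zero, because $\langle w\rangle=0$ and $wU_{CA}=Z\psi$ with $\langle\psi\psi^\dagger\rangle=1$. Put $v=Uu^\dagger$, so that $\|v\|=\|u\|$. The modulus of the increment is at most
\begin{align}
2|u_ev_f|+2|u_fv_e|+Cm^{-1/3}\bigl(\|u_C\|^2+\|v_C\|^2\bigr).
\end{align}
This is bounded by $C\|u\|^2$, and its mean square over $e,f$ is at most $Cm^{-5/3}\|u\|^4$. Hence $\E\|u'\|^{2s}\le(1+C_sm^{-5/3})\|u\|^{2s}$. The product of these factors converges, which proves Eq.~\eqref{probe}. \hfill$\square$

\end{document}
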